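# An Optimal E-step from Finitely Many Lags, and Sharp Error Bounds for ASOS

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Setting and Summary
2. Proof of Claim A
3. Proof of Claim B
4. Proof of Claim C
5. Solving the Primary Equation
6. Pseudo-code

## 1 Setting and Summary

Consider the linear dynamical system (LDS)
$$x_{t+1}=Ax_t+\epsilon_t,\qquad y_t=Cx_t+\delta_t,$$
with state dimension $N_x$ and output dimension $N_y$. The noises are independent and Gaussian with covariances $Q,R\succ0$, and $\rho(A)<1$. Write $\mathrm E_\theta$ for expectation under the stationary law. Let $\Lambda$ be the steady-state prediction covariance, and set
$$S=C\Lambda C'+R,\quad K=\Lambda C'S^{-1},\quad H=A-KCA,$$
$$\Lambda_0=\Lambda-KC\Lambda,\quad J=\Lambda_0A'\Lambda^{-1},\quad P=I-JA.$$
The steady-state filter and smoother are
$$x_t^*=Hx^*_{t-1}+Ky_t,\quad x_0^*=0,\qquad x_t^T=Jx^T_{t+1}+Px_t^*,\quad x_T^T=x_T^*.$$
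With $(a,b)_j=\sum_{t=1}^{T-j}a_{t+j}b_t'$, the E-step of EM requires the *M-statistics*
$$M=\big((y,x^T)_0,\ (x^T,x^T)_0,\ (x^T,x^T)_1\big).$$

The ASOS procedure of Martens [1] approximates $M$ from $(y,y)_0,\dots,(y,y)_k$ and a few observations at each end of the sequence. (Our $k$ is his $k_{lim}$.) We call these lags, together with the first and last $L=2k+2$ observations, the *lag-$k$ summary*.

Let $\lambda=\rho(H)<1$, and assume $\lambda>0$. Let $m$ be the size of the largest Jordan block of $H$ with an eigenvalue of modulus $\lambda$, and put
$$\ell_j=(j+1)^{m-1}\lambda^j,\qquad w_j=(j+1)^{2m-1}\lambda^j.$$
Both sequences are submultiplicative, and $\sum_{i=0}^j\ell_i\ell_{j-i}\le w_j$. Constants $c$ may depend on $\theta$, but never on $k$, $T$ or the data. A model is *minimal* if $(A,C)$ is observable and $(A,K)$ is controllable.

Martens bounds the amplification of the ASOS approximation errors by $ck^2\lambda^{k-1}$ (his Claim 2). He also argues that the error in $M/T$ vanishes as $T\to\infty$, without stating a rate and assuming that a certain linear system is invertible (his Claim 4). We prove the following.

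- **Claim A.** A new E-step uses only the lag-$k$ summary and is defined for every $k$. Under the model, its mean squared error in $M/T$ is at most $cw_k^2/T$, and we find the exact asymptotic constant. As in ASOS, the cost is linear in $k$ and independent of $T$, apart from a geometrically convergent inner iteration.
- **Claim B.** For fixed $k$ and $T\to\infty$, no function of the summary has a smaller constant. For minimal models the order $w_k$ is exact.
- **Claim C.** In Martens's Claim 2 the correct order is $k^{2m-1}\lambda^k$, with a matching lower bound for minimal models. This is $k\lambda^k$ when $H$ is diagonalizable. In scalar models, ASOS is worse than the new E-step by a factor that is unbounded as $A\to1$.
- **Claim D.** Martens's Conjecture 1 holds for $N_y=1$. For $N_y=2$ it fails at every $k$, and the ASOS system can be singular.

Like the claims in [1], these concern the steady-state E-step at a fixed $\theta$. We claim nothing about convergence of the EM iterates.

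**Earlier work.** Belanger and Kakade [2] scale ASOS to large vocabularies. Paulin and Elvira [3] fit truncated VARMA models from fixed-size statistics, and prove geometric truncation bounds and near-parametric rates. Weighting sample autocovariances by their inverse covariance is a classical idea [4, 5], and our estimate is a best linear predictor of this kind. Solving finite Toeplitz systems by a series in the phase function is taken from Inoue, Kasahara and Pourahmadi [6] and Inoue [7]. We adapt that method to a two-sided matrix equation, so that the cost stays cubic in the dimension.

**Notation.** Identify a sequence of real matrices with the function $a(z)=\sum_ja_jz^j$ on the unit circle. Put
$$a^*(z)=a(1/z)',\qquad \langle a,b\rangle=\sum_j\operatorname{tr}(a_j'b_j),\qquad \|a\|^2=\langle a,a\rangle.$$
Call $a$ *causal* if $a_j=0$ for $j<0$. The projection $\Pi_0$ keeps the coefficients with $|j|\le k$, and $\Pi_+$ keeps those with $j>k$. Let $\mathcal P_k$ be the space of $N_y\times N_y$ functions with $p=p^*=\Pi_0p$.

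Let $r=r^*$ have coefficients $r_j=(y,y)_j$ for $j\geq0$. Let $\Gamma$ have coefficients $\Gamma_j=\mathrm E_\theta[y_{t+j}y_t']$, and choose $\beta_\pm>0$ with $\beta_-I\preceq\Gamma(z)\preceq\beta_+I$. We use the standard identities
$$\Gamma=WSW^*,\qquad W=I+zCA(I-zA)^{-1}K,\qquad W^{-1}=I-zCA(I-zH)^{-1}K.$$
The two-sided smoother is
$$G=(I-z^{-1}J)^{-1}P(I-zH)^{-1}K,\qquad\text{and it satisfies}\qquad CG=I-R\Gamma^{-1}.$$
For $s=s^*$ define
$$\mathcal M(s)=\big([sG^*]_0,\ [GsG^*]_0,\ [GsG^*]_1\big).$$
Each scalar entry of $\mathcal M(s)$ equals $\langle g,s\rangle$ for a unique $g=g^*$, its *kernel*. Sums over $g$ run over all entries.

**The new E-step.** Put $U=WS^{1/2}$. Let $\Sigma=A\Sigma A'+Q$. The time-reversed process is the LDS with transition matrix $\tilde A=\Sigma A'\Sigma^{-1}$, state noise $\Sigma-\tilde A\Sigma\tilde A'\succ0$, and the same $C,R$. Its spectral density is $\Gamma'$. Let $V$ be the transpose of its factor $U$. Then $U^{\pm1}$ and $V^{\pm1}$ are causal and rational, and
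$$\Gamma=UU^*=V^*V.$$
The *phase function* $\Theta=U^{-1}V^*=U^*V^{-1}$ is unitary on the circle. On the range of $\Pi_+$ define $\mathcal Tv=\Pi_+(\Theta v^*\Theta)$.

With $d=r/T-\Gamma$, solve the new primary equation
$$v+\mathcal Tv=-\Pi_+\big(U^{-1}(\Pi_0d)V^{-1}\big).\tag{1}$$
Then set
$$u=UvV,\qquad \hat d=\Pi_0d+u+u^*,\qquad \hat M=T\,\mathcal M(\Gamma+\hat d)+\hat B.\tag{2}$$
Here $\hat B$ is the end correction of Lemma 2. Equation (1) extends the observed lags so that, beyond lag $k$, the cross-covariances of the forward and backward prediction errors keep their model values.

## 2 Proof of Claim A

A *bounded family* is a set of models of fixed dimensions on which $A,C,Q^{\pm1},R^{\pm1},\Lambda$ are bounded and $\|H^j\|\le c_0(j+1)^{m-1}\lambda^j$, for fixed $c_0$, $m$ and $\lambda\in(0,1)$. In such a family $\rho(A)$ may be arbitrarily close to $1$.

**Claim A.** *For every $k\ge0$ and $T\ge2k+2$, the estimate $\hat M$ is well defined, and the following hold.*

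*(a) For arbitrary data, $\|M-\hat M\|\le cw_k\big(T+\sum_t\|y_t\|^2\big)$.*

*(b) Under the model, $\mathrm E_\theta\|\frac1T(M-\hat M)\|^2\le cw_k^2/T$. For fixed $k$,*
$$\lim_{T\to\infty}\frac1T\mathrm E_\theta\|M-\hat M\|^2=\sigma_k^2:=4\sum_g\langle\tau_g,(I+\mathcal T)^{-1}\tau_g\rangle,\qquad \tau_g=\Pi_+(U^*gV^*).$$

*(c) On a bounded family, $\sigma_k\le cw_k$ for $k\ge k_0$, where $c$ and $k_0$ depend only on the family.*

**Lemma 1.** *Every kernel satisfies $\|g_j\|\le cw_{|j|}$, uniformly on bounded families.*

*Proof.* Since $J=\Lambda_0H'\Lambda_0^{-1}$ and $\Lambda_0^{-1}=\Lambda^{-1}+C'R^{-1}C$, both $\|H^j\|$ and $\|J^j\|$ are at most $c\ell_j$. Put $Z=\sum_{i\ge0}J^iPH^i$. For $j\ge0$ we have $G_j=ZH^jK$ and $G_{-j}=J^jZK$. Up to symmetrization and a shift by one place, a kernel is a constant multiple of $G$ or has the form $G^*EG$ with $E$ constant. Finally,
$$\sum_{i\in\mathbb Z}\ell_{|i|}\ell_{|i+j|}\le cw_{|j|}.\qquad\square$$

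**Lemma 2.** *There is a quadratic form $\hat B$ in the first and last $L$ observations such that $M-\mathcal M(r)-\hat B$ is a quadratic form in the data whose coefficients have absolute sum at most $c\lambda^k$.*

*Proof.* Pad the data with zeros and let $\bar x$ be the output of the filter $G$. Then $\mathcal M(r)$ consists of the sums of $y_t\bar x_t'$ and $\bar x_{t+l}\bar x_t'$, for $l=0,1$, over all $t\in\mathbb Z$. The sequences $\bar x$ and $x^T$ obey the same backward recursion, and $\bar x_T=Zx_T^*$. Hence
$$\omega_t:=x_t^T-\bar x_t=J^{T-t}(I-Z)x_T^*\qquad(1\le t\le T).$$
The components of $M-\mathcal M(r)$ are therefore $\sum_{t=1}^Ty_t\omega_t'$ and, for $l=0,1$,
$$-\sum_{t\le0}\bar x_{t+l}\bar x_t'-\sum_{t>T-l}\bar x_{t+l}\bar x_t'+\sum_{t=1}^{T-l}\big(\omega_{t+l}\bar x_t'+x^T_{t+l}\omega_t'\big).$$
Define $\hat B$ by these formulas with two changes. Restrict the sums containing $\omega$ to $t>T-L$. Evaluate the sum over $t\le0$ from the first $L$ observations and all other sums from the last $L$, setting the remaining observations to zero.

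Fix $\nu\in(\lambda,\sqrt\lambda)$. The coefficient of $y_s$ is $O(\nu^{|t-s|})$ in $\bar x_t$ and in $x_t^T$. It is $O(\nu^{2T-t-s})$ in $\omega_t$. So the term indexed by $t$ and two observation times $s,s'$ has coefficient $O(\nu^D)$. In the two infinite sums, $D$ is the sum of the distances of $t,s,s'$ from the relevant endpoint. In the other sums, $D=(T-s)+(T-t)+|t-s'|$.

There are $O((D+1)^2)$ terms for each $D$, and every discarded term has $D\ge L-1$. The discarded total is at most $cL^2\nu^L\le c\lambda^k$. $\square$

*Proof of Claim A.* Lemma 4 in Section 5 shows that $\mathcal T$ is self-adjoint and that $\|\mathcal T\|$ is bounded away from $1$ uniformly in $k$. Thus (1) has a unique solution.

(a) Put $\mu=1+T^{-1}\sum_t\|y_t\|^2$, so that $\|d_j\|\le c\mu$ for all $j$. The coefficients of $U^{-1}$ and $V^{-1}$ decay geometrically. Therefore the right side of (1) has norm at most $c\mu$, and so do $v$ and $u$. The difference $d-\hat d$ is supported on $|j|>k$, so Lemma 1 gives
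$$|\langle g,d-\hat d\rangle|\le c\mu\sum_{j>k}w_j\le c\mu w_k.$$
Multiply by $T$ and apply Lemma 2.

(b) On self-adjoint functions define
$$\langle a,b\rangle_\Gamma=\langle a,\Gamma b\Gamma\rangle=\langle U^*aV^*,U^*bV^*\rangle.$$
Then $\beta_-\|a\|\le\|a\|_\Gamma\le\beta_+\|a\|$. Fix a kernel $g$. Let $b$ be its orthogonal projection onto $\mathcal P_k$ in this inner product, and put $e=g-b$. Then
$$\beta_-\|(I-\Pi_0)g\|\le\|e\|_\Gamma\le\beta_+\|(I-\Pi_0)g\|\le cw_k.\tag{3}$$

We first identify the error. Since $U^{-1}u^*V^{-1}=\Theta v^*\Theta$, equation (1) says that $\Pi_+(U^{-1}\hat dV^{-1})=0$. Consequently
$$p:=\Gamma^{-1}\hat d\,\Gamma^{-1}=(U^*)^{-1}\big(U^{-1}\hat dV^{-1}\big)(V^*)^{-1}$$
has no coefficients beyond $k$. It is self-adjoint, so $p\in\mathcal P_k$, and $\langle e,\hat d\rangle=\langle e,p\rangle_\Gamma=0$. Also $\langle b,\hat d\rangle=\langle b,d\rangle$, because $\Pi_0\hat d=\Pi_0d$. By Lemma 2, the corresponding entry of $M-\hat M$ is
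$$\langle e,r-T\Gamma\rangle+O_{L^2}(\lambda^k).\tag{4}$$

The first term has mean $-\sum_j\min(|j|,T)\operatorname{tr}(e_j'\Gamma_j)$. This is $O(\|e\|)$, since $\Gamma_j$ decays geometrically.

Let $\mathsf T_a$ be the block Toeplitz matrix $(a_{s-t})_{s,t=1}^T$. The stacked data vector $y$ has covariance $\mathsf T_\Gamma$, and $\langle e,r\rangle=y'\mathsf T_ey$. Hence
$$\operatorname{Var}_\theta\langle e,r\rangle=2\operatorname{tr}\big((\mathsf T_e\mathsf T_\Gamma)^2\big)\le2\beta_+^2T\|e\|^2.$$
With (3) and (4), this proves the finite-$T$ bound.

For self-adjoint $a,a'$ with summable coefficients, expanding the trace and using dominated convergence gives
$$T^{-1}\operatorname{Cov}_\theta\big(\langle a,r\rangle,\langle a',r\rangle\big)\longrightarrow2\langle a,a'\rangle_\Gamma.\tag{5}$$
The limit in (b) is therefore $2\sum_g\|e\|_\Gamma^2$.

It remains to evaluate $\|e\|_\Gamma$. Orthogonality means $\Pi_0(\Gamma e\Gamma)=0$. So $\Gamma e\Gamma=U\psi V+(U\psi V)^*$ for some $\psi=\Pi_+\psi$, and
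$$U^*eV^*=\psi+\Theta\psi^*\Theta.$$
Since $\Pi_+(U^*bV^*)=0$, applying $\Pi_+$ gives $(I+\mathcal T)\psi=\tau_g$. Thus
$$\|e\|_\Gamma^2=2\langle\psi,(I+\mathcal T)\psi\rangle=2\langle\tau_g,(I+\mathcal T)^{-1}\tau_g\rangle.$$

(c) By Lemma 4, uniformly on the family, $\|\mathcal T\|\le\frac12$ for large $k$ and $\|U_i\|,\|V_i\|\le c(i+1)^{N_x}$. For $j>k$, Lemma 1 and submultiplicativity give
$$\|(\tau_g)_j\|\le c\sum_{i,i'\ge0}(i+1)^{N_x}(i'+1)^{N_x}w_{j+i+i'}\le cw_j.$$
Substitute this into the formula for $\sigma_k^2$. $\square$

## 3 Proof of Claim B

**Claim B.** *Fix $k\ge0$. Let $\tilde M_T$ be any measurable function of the lag-$k$ summary, possibly depending on $\theta$. Then*
$$\liminf_{T\to\infty}\frac1T\mathrm E_\theta\|M-\tilde M_T\|^2\ge\sigma_k^2.$$
*This remains true if the summary includes any larger fixed number of end observations. If the model is minimal, then $\sigma_k\ge w_k/c$ for all $k$.*

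**Lemma 3.** *For a minimal model, $\sum_g\|(I-\Pi_0)g\|^2\ge w_k^2/c$.*

*Proof.* Let $\zeta$ be an eigenvalue of $H$ of modulus $\lambda$ with a Jordan block of size $m$, and put $z_0=1/\zeta$. Let $\mathcal N\neq0$ be $(H-\zeta I)^{m-1}$ times the spectral projector of $\zeta$. The coefficient of $(z-z_0)^{-m}$ in $W^{-1}$ is a nonzero multiple of $CA\mathcal NK$.

The nonzero rows of $\mathcal N$ are left eigenvectors of $H$. One that annihilated $K$ would also be a left eigenvector of $A$, contradicting controllability. So $\mathcal NK\ne0$. Its nonzero columns are right eigenvectors of $H$. One annihilated by $CA$ would be an eigenvector of $A$ annihilated by $C$, as $\zeta\neq0$, contradicting observability. So $W^{-1}$ has a pole of order exactly $m$ at $z_0$.

The function $(W^*)^{-1}$ is analytic and invertible at $z_0$. Hence $\Gamma^{-1}(z)$ has a pole of order $m$ there, and so does $\Gamma^{-1}(1/z)=\Gamma^{-1}(z)'$. By $CG=I-R\Gamma^{-1}$, the same holds for $CG(z)$ and $CG(1/z)$. Choose a real vector $\xi$ such that $\xi'$ annihilates neither leading coefficient. Then
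$$\bar g(z)=\big(\xi'CG(1/z)\big)'\big(\xi'CG(z)\big)$$
is a fixed linear combination of the kernels, and it has a pole of order $2m$ at $z_0$.

By partial fractions and the upper bound in Lemma 1,
$$\bar g_j=j^{2m-1}\lambda^j\Big(\sum_{i=1}^DE_i\vartheta_i^j+o(1)\Big)\qquad(j\to\infty).$$
Here $D\ge1$, the matrices $E_i$ are nonzero, and the $\vartheta_i$ are distinct numbers of modulus one. The Vandermonde matrix of the $\vartheta_i$ is invertible. So among any $D$ consecutive values of $j$, the sum has norm bounded below for at least one.

This proves the lemma for large $k$. The tail is nonzero for every $k$, so the remaining $k$ are covered by adjusting $c$. $\square$

*Proof of Claim B.* The last assertion follows from Lemma 3, (3) and $\sigma_k^2=2\sum_g\|e\|^2_\Gamma$.

For the first, fix an entry with $e\neq0$, and let
$$\eta_T=T^{-1/2}\big(\langle e,r\rangle-\mathrm E_\theta\langle e,r\rangle\big).$$
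Let $F_T$ consist of the end observations and the variables $T^{-1/2}(\langle p_i,r\rangle-\mathrm E_\theta\langle p_i,r\rangle)$, where the $p_i$ form a basis of $\mathcal P_k$. Then $F_T$ and the summary determine each other. Since $\hat M$ is a function of the summary, (4) reduces the claim to showing that
$$\liminf_T\mathrm E_\theta|\eta_T-\phi_T(F_T)|^2\ge2\|e\|_\Gamma^2\tag{6}$$
for arbitrary measurable $\phi_T$.

Write the data as $\mathsf T_\Gamma^{1/2}\xi$ with $\xi$ standard Gaussian. Each component of $(\eta_T,F_T)$ is either linear in $\xi$, or has the form $\xi'B\xi-\operatorname{tr}B$ with $\|B\|_{op}=O(T^{-1/2})$ and $\|B\|_F=O(1)$.

Linear and quadratic components are uncorrelated. The covariance of the end observations has a positive definite limit. By (5), so does the covariance of the quadratic components, and $\eta_T$ is asymptotically uncorrelated with $F_T$.

Diagonalize the quadratic part of any linear combination of the components. Its eigenvalues tend to zero uniformly, so its characteristic function has a Gaussian limit. Thus $(\eta_T,F_T)$ converges in law to a nondegenerate Gaussian vector $(\eta,F)$, with $\eta$ independent of $F$ and of variance $2\|e\|^2_\Gamma$.

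To handle arbitrary $\phi_T$ we need a stronger mode of convergence. Nourdin, Nualart and Poly [8, Theorem 4.1] prove the following. *Suppose random vectors of fixed dimension have components in the sum of the first two Wiener chaoses and converge in law. If the expected determinants of their Malliavin matrices are bounded away from zero, then they converge in total variation.*

Here the Malliavin matrix is the Gram matrix of the gradients with respect to $\xi$. Its entries are polynomials of degree at most two with variance $O(1/T)$. Its mean is block diagonal, with blocks equal to the covariance of the linear components and twice that of the quadratic ones. By hypercontractivity, it converges in every $L^p$, $p<\infty$, to a positive definite matrix. The theorem therefore applies.

For every $a>0$ it follows that
$$\mathrm E_\theta\min\{|\eta_T-\phi_T(F_T)|^2,a\}\ge\mathrm E\min\{|\eta-\phi_T(F)|^2,a\}-o(1)\ge\mathrm E\min\{\eta^2,a\}-o(1).$$
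The last step holds because $\eta$ is independent of $F$ and has a symmetric unimodal density. Letting $a\to\infty$ gives (6). Summing over the entries finishes the proof. $\square$

## 4 Proof of Claim C

ASOS starts from three approximations. Without their end terms, they are
$$(y,x^*)_{k+1}\approx CA(x^*,x^*)_k,\qquad(x^T,x^*)_k\approx(x^*,x^*)_k,\qquad(x^T,y)_k\approx(x^*,y)_k.\tag{7}$$
The left sides are the *directly approximated statistics* (DAS). As in Martens's Claim 2, part (a) below takes all the other equations to be exact.

**Claim C.** *(a) For $k\ge1$, the linear map from the errors in the DAS to the errors in $M$ has norm at most $cw_k$. For a minimal model its norm is at least $w_k/c$.*

*(b) Let $N_x=N_y=1$, $0<A<1$ and $C\ne0$. Put $\sigma_{k,\mathrm{ASOS}}^2=\lim_TT^{-1}\mathrm E_\theta\|M-M_{\mathrm{ASOS}}\|^2$. Then*
$$\lim_{k\to\infty}\frac{\sigma^2_{k,\mathrm{ASOS}}}{\sigma_k^2}=1+\frac{(A-H)^2}{(1-A^2)(1-H^2)}.$$
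*This tends to infinity as $A\to1$ with $C,Q,R$ fixed.*

*Proof.* (a) Write $\Delta$ for errors. They satisfy the homogeneous ASOS recursions
$$\begin{aligned}
\Delta(y,x^*)_j&=\Delta(y,x^*)_{j+1}H',\qquad \Delta(x^*,y)_j=H^j\Delta(y,x^*)_0',\\
\Delta(x^*,x^*)_j&=\Delta(x^*,x^*)_{j+1}H'+\Delta(x^*,y)_jK',\\
\Delta(x^*,x^*)_{k+1}&=H\Delta(x^*,x^*)_k+K\Delta(y,x^*)_{k+1},\\
\Delta(x^T,a)_j&=J\Delta(x^T,a)_{j+1}+P\Delta(x^*,a)_j\qquad(a=x^*,y),\\
\Delta(x^T,x^T)_1&=\Delta(x^T,x^T)_0J'+\Delta(x^T,x^*)_1P',\\
\Delta(x^T,x^T)_0&=J\Delta(x^T,x^T)_1+P\Delta(x^T,x^*)_0'.
\end{aligned}$$
Suppose the DAS errors have norm at most one. The first line gives $\|\Delta(x^*,y)_j\|\le c\ell_{k+j}$. The second line at $j=k$ and the third form a stable Lyapunov equation, so $\|\Delta(x^*,x^*)_k\|\le c$.

Now unroll the second line. The errors $\Delta(x^*,y)_j$ decay geometrically in $j$, so their sum contributes no extra factor of $k$:
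$$\|\Delta(x^*,x^*)_j\|\le c(\ell_{k-j}+\ell_k).$$
The fourth line gives $\|\Delta(x^T,y)_0\|\le c\ell_k$ and, for $l=0,1$,
$$\|\Delta(x^T,x^*)_l\|\le c\ell_k+c\sum_{j=l}^{k-1}\ell_{j-l}\ell_{k-j}\le cw_k.$$
The last two lines form a stable Lyapunov equation whose coefficients do not depend on $k$. This proves the upper bound.

For the lower bound, take any $s=s^*$ and define its *stationary statistics* by $(a,b)_j=[\mathsf a\,s\,\mathsf b^*]_j$. Here $\mathsf a,\mathsf b$ are the filters that produce $a,b$ from $y$. These statistics satisfy the ASOS recursions without end terms.

Choose $s=(I-\Pi_0)g$ for the kernel with the largest tail. Since $\Pi_0s=0$, the recursions are the homogeneous ones above. The three DAS have norm at most $c\|s\|$, while one entry of $\mathcal M(s)$ equals $\langle g,s\rangle=\|s\|^2$. Lemma 3 gives the lower bound.

(b) Here $0<H<A$ and $W=(1-Hz)/(1-Az)$. By Claim D(a), whose proof is independent of this one, the ASOS system has a unique solution. Each entry of its output is $\langle b_1,r\rangle$ for some $b_1\in\mathcal P_k$, plus products of end terms that are bounded in $L^2$.

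To identify $b_1$, take $s=WpW^*$ with $p\in\mathcal P_k$, and let $\gamma$ be the output of the filter $W^{-1}$. The stationary statistics $(\gamma,y)_j$ and $(\gamma,x^*)_j$ of $s$ vanish for $j>k$. Moreover,
$$\gamma_t=y_t-CAx^*_{t-1},\qquad x_t^T-x_t^*=\sum_{i\ge1}J^iK\gamma_{t+i}.$$
So all three relations in (7) hold exactly, and uniqueness gives $\langle b_1,s\rangle=\langle g,s\rangle$.

Let $b_2$ be the projection used in Claim A, and put $e_q=g-b_q$. We have shown that
$$\Pi_0\big(|W|^{2q}e_q\big)=0\qquad(q=1,2).$$
In particular $\langle e_1,\Gamma\rangle=0$. By (5), the limiting squared error of the entry is $2S^2\||W|^2e_q\|^2$ for both procedures.

Write $e_q=\psi/(W^*)^q+\psi^*/W^q$ with $\psi=\Pi_+\psi$. Since $\Pi_+((W^*)^qb_q)=0$,
$$\psi+\Pi_+\big((W^*/W)^q\psi^*\big)=\Pi_+\big((W^*)^qg\big).$$
The second term on the left involves only coefficients of $(W^*/W)^q$ with index at least $2k+2$. Its operator norm therefore tends to zero.

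The function $G$ is a nonzero multiple of $|1-Hz|^{-2}$. Hence $g_j=(\alpha j+\alpha')H^j$ for $j\ge1$, and $\alpha\neq0$ for the entry $(x^T,x^T)_0$. The coefficients of the right side are $(\alpha W(H)^qj+O(1))H^j$. So, with an error measured in $L^2$,
$$\psi=kH^{k+1}z^{k+1}\Big(\frac{\alpha W(H)^q}{1-Hz}+o(1)\Big).$$
By the Riemann–Lebesgue lemma, the two halves of $|W|^2e_q$ are asymptotically orthogonal. Therefore
$$\||W|^2e_q\|^2=2k^2H^{2k+2}\Big(\alpha^2W(H)^{2q}\Big\|\frac{W^{2-q}}{1-Hz}\Big\|^2+o(1)\Big).$$
The last squared norm is $1/(1-A^2)$ for $q=1$ and $1/(1-H^2)$ for $q=2$. Also $W(H)=(1-H^2)/(1-AH)$. Summing over the entries and dividing gives
$$\frac{(1-AH)^2}{(1-A^2)(1-H^2)},$$
which equals the stated limit. It diverges as $A\to1$, because $H=AR/S\le R/(C^2Q+R)<1$. $\square$

## 5 Solving the Primary Equation

We first treat equation (1), and then the primary equation of ASOS.

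**Lemma 4.** *The operator $\mathcal T$ is self-adjoint, and $\|\mathcal T\|\le1-(\beta_-/\beta_+)^2$ for every $k\geq0$. Uniformly on a bounded family,*
$$\|U_j\|,\|V_j\|\le c(j+1)^{N_x},\qquad\|\mathcal T\|\le cw_{2k}.$$

*Proof.* We have $\langle\psi,\mathcal Tv\rangle=\int\operatorname{tr}(\psi^*\Theta v^*\Theta)$, with the integral taken against normalized arc length. This is symmetric in $\psi$ and $v$.

Let $u=UvV$. The supports of $u$ and $u^*$ are disjoint, so
$$2\|v\|^2\pm2\langle v,\mathcal Tv\rangle=\|U^{-1}(u\pm u^*)V^{-1}\|^2\ge2\beta_+^{-2}\|u\|^2\ge2(\beta_-/\beta_+)^2\|v\|^2.$$
This proves the first bound.

Next let $\chi(z)=\det(I-zA)$. The function $\chi(I-zA)^{-1}$ is the adjugate of $I-zA$, so $|\chi|^2\Gamma$ is bounded on the circle, uniformly on the family. Hence the causal functions $\chi U$ and $\chi V$ have bounded coefficients. The coefficients of $1/\chi$ are at most $(j+1)^{N_x-1}$ in modulus, which gives the bounds on $U_j$ and $V_j$.

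From $\Theta=U^{-1}V^*$ and $\|(U^{-1})_j\|\le c\ell_j$, we get $\|\Theta_j\|\le c\ell_j$ for $j\ge0$. Unitarity gives $\|\Theta_j\|_{op}\le1$ for all $j$. Since $v^*$ is supported on $j\le-k-1$,
$$\|\mathcal T\|\le\sum_{i+j\ge2k+2}\|\Theta_i\|_{op}\|\Theta_j\|_{op}\le cw_{2k}.\qquad\square$$

**Lemma 5.** *Let $n=N_x+N_y$, and count each Riccati or Sylvester solve of size $O(n)$ as $O(n^3)$ arithmetic operations. Algorithm 1 with $N$ inner iterations costs*
$$O\big((k+1+N\log(k+2))\,n^3\big).$$
*Its output differs from $\hat M$ by at most $cw_k\|\mathcal T\|^N\big(T+\sum_t\|y_t\|^2\big)$.*

*Proof.* After $N$ iterations the error in $v$ is at most $\|\mathcal T\|^N\|v\|$. The argument for Claim A(a) converts this into the stated bound.

Store a rational function as its constant term and two stable realizations,
$$a_j=EF^{j-1}D,\qquad a_{-j}=\tilde E\tilde F^{j-1}\tilde D\qquad(j\ge1).$$
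The functions $U^{\pm1},V^{\pm1},G,\Gamma$ have realizations of size $O(n)$.

A product of two parts on the same side has the usual block triangular realization. The product of a positive part and a negative part has coefficients $EF^jX\tilde D$ for $j\ge0$ and $EX\tilde F^{|j|}\tilde D$ for $j\le0$, where $X=FX\tilde F+D\tilde E$. The opposite order is symmetric. So each product costs $O(n^3)$, and the size of its positive part depends only on the sizes of the positive parts of the factors.

Store $v$ as $z^{k+1}\tilde v$ with $\tilde v$ causal. Then $\mathcal Tv$ is obtained by shifting the positive part of $\Theta\tilde v^*\Theta$ by $2k+2$ places, which takes one matrix power. Since $\tilde v^*$ has no positive part, the realizations do not grow during the iteration. Each iteration costs $O(n^3\log(k+2))$.

To multiply an element of degree $k$ by a stored function, run the two state recursions of that function. In $O((k+1)n^3)$ operations this gives the $2k+1$ central coefficients and two tails, each $z^{\pm(k+1)}$ times a stored function. A bounded number of these operations and products gives the right side of (1) and $\mathcal M(\Gamma+\hat d)$.

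Finally, $\hat B$ needs filtering and smoothing over $O(L)$ observations. Its infinite sums reduce to Lyapunov equations, because $\bar x_t=J^{1-t}\bar x_1$ for $t\le1$ and $\bar x_t=ZH^{t-T}x_T^*$ for $t\ge T$. $\square$

The primary equation of ASOS prescribes the value of $f_1(X)-f_2(X)$, where
$$f_1(X)=X-AXH',\qquad f_2(X)=H^{2k+1}X'A'C'K'.$$
Conjecture 1 of [1] asserts that $\rho(f_1^{-1}\circ f_2)<1$ for all $k\ge0$.

**Claim D.** *(a) The conjecture holds whenever $N_y=1$.*

*(b) For every $k\ge0$ there is a model with $N_y=2$, $N_x=6$, $Q,R\succ0$ and nilpotent $A$ for which $\rho(f_1^{-1}\circ f_2)>4k+5$. There is another such model for which $f_1-f_2$ is singular.*

*Proof.* We allow complex coefficients and write $u^\sharp(z)=u(1/z)'$. The map $f_1^{-1}\circ f_2$ is the composition of $X\mapsto H^{2k+1}X'A'C'$ and $Y\mapsto f_1^{-1}(YK')$. It has the same nonzero eigenvalues as the composition $\mathcal K$ in the other order.

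Put $u_Y=z^{k+1}CA(I-zA)^{-1}Y$. Expanding $f_1^{-1}$ as a geometric series gives
$$\mathcal KY=\sum_{j>k}H^{k+j}K\,(u_Y)_j'.$$
For $i>k$, the $i$th coefficient of $W^{-1}u_Y^\sharp$ is therefore $-CAH^{i-k-1}\mathcal KY$. Direct multiplication also gives $W^{-1}CA(I-zA)^{-1}=CA(I-zH)^{-1}$. Together these yield
$$u_{\mathcal KY}=\mathcal Lu_Y,\qquad\text{where }\ \mathcal Lu=-W\,\Pi_+(W^{-1}u^\sharp).\tag{8}$$

(a) Suppose $\mathcal KY=\mu Y\ne0$. Then $u=u_Y\ne0$, and $\mu W^{-1}u=-\Pi_+(W^{-1}u^\sharp)$. Since $W$ is scalar with real coefficients, $\|W^{-1}u^\sharp\|=\|W^{-1}u\|$.

The projection strictly reduces this norm. Otherwise $W^{-1}u^\sharp$ would be supported on $j>k$, and so would $u^\sharp$, which is impossible. Hence $|\mu|<1$.

(b) Fix $h\in(0,1)$ and $0<4\kappa<(1-h)^4$. By the Fejér–Riesz theorem there are $q_\pm\in\mathbb R^3$ such that
$$|(1,z,z^2)\,q_\pm|^2=|1\pm hz|^4-4\kappa\qquad(|z|=1).$$
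Take two independent channels. In each, let $A$ be the $3\times3$ upper shift, $C=(1,0,0)$ and $R=\kappa$. Let $Q=q_-q_-'+\kappa I$ in the first channel and $Q=q_+q_+'+\kappa I$ in the second.

The spectral density is $\operatorname{diag}(|1-hz|^4,|1+hz|^4)$. Uniqueness of the normalized causal, causally invertible factor gives
$$W=\operatorname{diag}\big((1-hz)^2,(1+hz)^2\big).$$
The functions $u_Y$ are exactly the $2\times2$ functions supported on $\{k+1,k+2\}$. By (8), every eigenvalue of $\mathcal L$ on this space is an eigenvalue of $\mathcal K$.

Represent the entries $u_{12}$ and $u_{21}$ by their two coefficients, and recall that $L=2k+2$. Using $(1-hz)^{-2}=\sum_j(j+1)h^jz^j$, we find
$$(\mathcal Lu)_{12}=-E(h)u_{21},\qquad(\mathcal Lu)_{21}=-E(-h)u_{12},$$
where
$$E(h)=h^L\begin{pmatrix}L+1&(L+2)h\\-Lh&-(L+1)h^2\end{pmatrix}.$$
Let $D=\operatorname{diag}(1,-1)$. As $L$ is even, $E(-h)=DE(h)D$. So the functions with zero diagonal and $u_{21}=-Du_{12}$ form an invariant subspace. On it, $\mathcal L$ acts by
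$$E(h)D=h^L\begin{pmatrix}L+1&-(L+2)h\\-Lh&(L+1)h^2\end{pmatrix}.$$
This matrix has real eigenvalues. The larger one is continuous on $[0,1]$ and vanishes at $h=0$. At $h=1$ it equals
$$L+1+\sqrt{L(L+2)}>2L+1=4k+5.$$
It therefore exceeds $4k+5$ for $h<1$ close to $1$, and it equals $1$ at some $h\in(0,1)$. $\square$

For the second model in (b), the coefficient matrix inverted in the proof of Martens's Claim 4 is singular. That claim thus needs invertibility as an additional hypothesis. Claim A needs no such hypothesis.

## 6 Pseudo-code

**Algorithm 1** The optimal lag-$k$ E-step. Rational functions are stored as in Lemma 5.

1. **Input:** $\theta$, the lag-$k$ summary, and an iteration count $N$.
2. Solve the Riccati equations of the model and of its time reversal.
3. Form realizations of $\Gamma,\ G,\ U^{\pm1},\ V^{\pm1}$ and $\Theta$.
4. **for** $j=0$ to $k$ **do** $d_j:=(y,y)_j/T-\Gamma_j$ and $d_{-j}:=d_j'$.
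5. $\varrho:=-\Pi_+\big(U^{-1}(\Pi_0d)V^{-1}\big)$ and $v:=0$.
6. **repeat** $N$ **times** $v:=\varrho-\Pi_+(\Theta v^*\Theta)$.
7. $u:=UvV$.
8. Compute $\hat B$ from the end observations (Lemma 2).
9. **return** $T\,\mathcal M(\Gamma+\Pi_0d+u+u^*)+\hat B$.

## References

[1] J. Martens. Learning the linear dynamical system with ASOS. *ICML*, 2010, with supplementary material.

[2] D. Belanger and S. Kakade. A linear dynamical system model for text. *ICML*, 2015.

[3] D. Paulin and V. Elvira. Scalable estimation of VARMA models. arXiv:2608.06340, 2026.

[4] A. M. Walker. Large-sample estimation of parameters for moving-average models. *Biometrika* 48, 1961.

[5] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1982.

[6] A. Inoue, Y. Kasahara and M. Pourahmadi. Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. arXiv:1507.02848.

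[7] A. Inoue. Explicit formulas for the inverses of Toeplitz matrices, with applications. arXiv:2105.01165.

[8] I. Nourdin, D. Nualart and G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electronic Journal of Probability* 18, no. 22, 2013; arXiv:1207.5115.
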